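# The Cost of Pure Privacy in Generalized Linear Models: Clipping the Score Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score attack of Cai, Wang and Zhang is a tool for privacy lower bounds. It is also the only data-dependent term in the exponent of the density of their noisy gradient step. We ask what happens if one clips the attack in that density instead of clipping the gradient. The resulting step is purely differentially private. We use it to estimate the parameter of a linear model, or of a generalized linear model with bounded linear predictor, with mean squared error $O(d/n+d^2/(n\varepsilon)^2)$ whenever this quantity is below an inverse power of $\log d$. The design distribution is unknown, and we assume only a well-conditioned second moment matrix and $\|x\|_2\lesssim\sqrt d$. The rate has no logarithmic factors and is minimax optimal under $(\varepsilon,\delta)$-privacy for every $0\le\delta\le\varepsilon$. Earlier purely private bounds for these designs have a privacy term of order at least $d^3/(n\varepsilon)^2$. We show that a loss of this kind is unavoidable when the model is not assumed to hold.

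## 1 Introduction

Differential privacy [11] has a pure form, with one parameter $\varepsilon$, and an approximate form that tolerates an additive error $\delta$. The choice between them can change the rate of estimation. For the mean of a vector of norm $\sqrt d$ in $\mathbb R^d$, Gaussian noise gives approximate privacy with squared error $d^2\log(1/\delta)/(n\varepsilon)^2$. Pure privacy costs $d^3/(n\varepsilon)^2$ in large samples [4, 16].

Regression appears to inherit this gap, because a gradient is a mean of such vectors. Cai, Wang and Zhang [6] studied generalized linear models (GLMs) whose design has norm $O(\sqrt d)$ and well-conditioned covariance. Their upper bound for noisy gradient descent has privacy term $d^2\log(1/\delta)\log^3n/(n\varepsilon)^2$, and their score attack gives the lower bound $d^2/(n\varepsilon)^2$. They left the logarithmic gap open. At $\delta=0$ their upper bound is void.

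In this paper we use the attack to build an estimator. Let $S_\theta(z)$ be the score of a record $z$. The attack on an output $\theta+u$ is $\mathcal A_\theta(z,\theta+u)=\langle u,S_\theta(z)\rangle$. The noisy gradient step $u=\frac\eta m\sum_{i=1}^mS_\theta(z_i)+N(0,\sigma^2I)$ has density proportional to

$$
\exp\Big\{-\frac{\|u\|^2}{2\sigma^2}+\frac{\eta}{m\sigma^2}\sum_{i=1}^m\mathcal A_\theta(z_i,\theta+u)\Big\}.\tag{1.1}
$$

The step fails to be purely private only because the attack is unbounded in $u$, so clipping the attack restores pure privacy. The question is whether any accuracy is lost. We show that in a correctly specified model the optimal rate survives.

### 1.1 Our Contribution and Related Literature

**Purely private algorithms.** Theorems 1 and 2 give $(\varepsilon,0)$-private estimators with

$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim\frac dn+\frac{d^2}{n^2\varepsilon^2}\tag{1.2}
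$$

under the design conditions of [6]. Theorem 1 treats linear regression, and Theorem 2 treats GLMs with bounded linear predictor.

Earlier results fall into two groups. The first allows general bounded designs. Under pure privacy, perturbation and exponential sampling [4, 9] give at best $d^3/(n\varepsilon)^2$ here, since the loss has Lipschitz constant of order $\sqrt d$. The regression bound obtained by purifying an approximately private algorithm [19] does not improve on this. Under approximate privacy, the bounds of [5, 6] have the factor $d^2\log(1/\delta)$, and [10] characterizes the risk for arbitrary designs up to factors polynomial in $d$.

The second group restricts the tails of the design in every direction. The rate (1.2) is known up to logarithms under pure privacy for Gaussian covariates [2, 3], and under approximate privacy for sub-Gaussian covariates [7, 20]. The estimators in [2, 3, 20] are built from robust ones. Under our assumptions, corrupting a fraction $p\le1/d$ of the data can force an error of order $p\sqrt d$. The black-box conversion from robustness to pure privacy uses $p\gtrsim d/(n\varepsilon)$, so it leads back to $d^3$. To our knowledge, (1.2) was not known for general bounded designs under pure privacy, even up to logarithms.

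**The method.** Our step is an exponential mechanism [21] with a Gaussian base measure, as in [15]. Truncated inner products with a random direction appear in robust estimation [8]. Descent directions chosen by the exponential mechanism appear in [17], and geometrically decreasing noise in [13].

The main new point is in the analysis. Using Föllmer's drift [14, 18], we show that the clipped step is exactly a Gaussian noisy gradient step on a randomly downweighted sample. In a correctly specified linear model, downweighting leaves the true parameter a fixed point of the noiseless iteration, and it keeps that iteration nonexpansive.

**Minimax lower bounds.** Theorem 3 records that (1.2) is optimal for all $\delta\le\varepsilon$. For these low-dimensional models, the gap left in [6] therefore closes at the lower bound. Theorem 4 shows that estimating the best linear predictor without a model costs at least $\min\{d^3/(n\varepsilon)^2,\,d/(n\varepsilon)\}$ under pure privacy. Both proofs use standard techniques [1, 16]. Together with (1.2), they separate correctly specified from agnostic regression by a factor as large as $d$.

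### 1.2 Structure of the Paper

Section 2 sets out the models. Section 3 gives the algorithms and their guarantees, and Section 4 the lower bounds. Section 5 discusses limitations. Theorems 1 and 2 are proved in Section 6, and the remaining proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_h$ for projection onto $[-h,h]$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed model quantities of Section 2.1. They may change between lines.

## 2 Problem Formulation

### 2.1 Linear and Generalized Linear Models

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. The law of $x$ is unknown and satisfies the following condition for a known $\kappa\ge2$.

- **(D)** $\|x\|^2\le\kappa d$ almost surely, and $\Sigma=\mathbb Exx^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

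This is (D1) and (D2) of [6] without centering. It includes the *coordinate design*, in which $x$ is uniform on $\{\pm\sqrt d\,e_j:j\le d\}$. We consider two models for the response.

- **(L)** $y=x^\top\beta+\zeta(x)+\xi$, where $\|\beta\|\le\rho$. Given $x$, the noise has mean zero. Either $|\xi|\le b$, or $\xi$ is conditionally symmetric with $\mathbb E[e^{t\xi}\mid x]\le e^{b^2t^2/2}$ for all $t$.
- **(G)** $|y|\le1$, $\mathbb E[y\mid x]=\mu(x^\top\beta)$, and $|x^\top\beta|\le B$ almost surely. Here $\mu:[-B,B]\to[-1,1]$ is twice continuously differentiable with $\mu'>0$.

The quantities $\rho,b,B,\mu$ are known. The linear model is (L) with $\zeta=0$. We allow an unknown approximation error $\zeta$ because it is needed to treat (G). Under (D) and (G) we have $\|\beta\|\le B\sqrt\kappa$.

Model (G) covers every nondegenerate GLM with bounded linear predictor,

$$
f_\beta(y\mid x)=h_0(y)\exp\Big\{\frac{y\,x^\top\beta-\psi(x^\top\beta)}{\phi}\Big\},\qquad|x^\top\beta|\le B,\tag{2.1}
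$$

provided that $\phi$ is known and $[-B,B]$ lies in the interior of the natural parameter space. To see this, replace $y$ by $\tanh y$. Its mean is smooth in the natural parameter, with derivative $\operatorname{Cov}(\tanh y,y)/\phi>0$.

Some curvature condition beyond a bound on $\|\beta\|$ is needed even without privacy. In logistic regression with the coordinate design, distinguishing $\beta=e_1$ from $\beta=e_1/2$ takes $e^{\Omega(\sqrt d)}$ observations.

### 2.2 Differential Privacy

**Definition 1** ([11]). An algorithm $\mathsf M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathsf M(Z)\in E)\le e^\varepsilon\,\mathbb P(\mathsf M(Z')\in E)+\delta$$
for all events $E$ and all data sets $Z,Z'$ differing in one record. When $\delta=0$ we call it $\varepsilon$-private.

Our privacy guarantees hold for all data sets, whether or not the assumptions of Section 2.1 hold. They rest on two standard facts.

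**Fact 1** ([21]). Let $\pi$ be a fixed probability measure. Let $U(u;Z)$ be bounded, and suppose it changes by at most $\varepsilon/2$ when one record is replaced. Then a draw from the law proportional to $e^{U(u;Z)}\pi(du)$ is $\varepsilon$-private.

**Fact 2.** Suppose the stages of an algorithm read disjoint, predetermined batches of records, and each stage is $\varepsilon$-private for every value of the earlier outputs. Then any function of all the outputs is $\varepsilon$-private.

### 2.3 The Cost of Privacy

For a class $\mathcal P$ of distributions with parameter $\beta(P)$, define

$$
\mathfrak R_{\varepsilon,\delta}(\mathcal P)=\inf_{\hat\beta\text{ is }(\varepsilon,\delta)\text{-private}}\ \sup_{P\in\mathcal P}\mathbb E\|\hat\beta-\beta(P)\|^2 .
$$

Throughout, $0<\varepsilon\le1$. Our target for the root mean squared error is

$$
R_n=\max\Big\{\sqrt{\frac dn},\ \frac d{n\varepsilon}\Big\}.
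$$

We will use the relation

$$
\frac d{nR_n}=\min\Big\{\varepsilon,\sqrt{\frac dn}\Big\}\le\min\{\varepsilon,R_n\}.\tag{2.2}
$$

## 3 Purely Private Algorithms for GLMs

### 3.1 The Clipped Attack Step

In the Gaussian linear model with unit variance, the attack on record $i$ is the residual $y_i-x_i^\top\theta$ times $x_i^\top u$. We clip both factors. Given $\theta$ and a batch of $m$ records, put $r_i=\Pi_M(y_i-x_i^\top\theta)$ and draw $u$ from the density proportional to

$$
\exp\Big\{-\frac{\|u\|^2}{2\sigma^2}+\frac\eta{m\sigma^2}\sum_{i=1}^mr_i\,\Pi_h(x_i^\top u)\Big\}.\tag{3.1}
$$

Each summand lies in $[-Mh,Mh]$, so Fact 1 gives the privacy of the step.

**Lemma 1.** *The step (3.1) is $4\eta Mh/(m\sigma^2)$-private. For fixed covariates, the same holds when it is viewed as a function of $(r_1,\dots,r_m)\in[-M,M]^m$.*

The density (3.1) need not be log-concave, but it has an exact description in terms of ordinary noisy gradient descent.

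**Lemma 2.** *Fix the batch and $\theta$. There is a probability space with a filtration $(\mathcal F_s)_{0\le s\le1}$, carrying $u$ with law (3.1) and $g\sim N(0,I)$, on which*

$$
u=\sigma g+\frac\eta m\sum_{i=1}^m(1-p_i)\,r_ix_i,\qquad p_i=\int_0^1\mathbb P\big(|x_i^\top u|>h\mid\mathcal F_s\big)\,ds .
$$

Lemma 2 is proved in Appendix A.1. The expected weight that a record loses equals the probability that $x_i^\top u$ is clipped. The weights depend on $g$ and on all the responses.

### 3.2 The Linear Model

**Algorithm 1: Clipped Attack Descent.**

1. Split off disjoint batches of sizes $m_K,\dots,m_1$ and set $\theta_K=0$.
2. For $k=K,\dots,1$, draw $u_k$ from (3.1), using batch $k$ and $(\theta,\sigma,h,M)=(\theta_k,\sigma_k,h_k,M_k)$. Set $\theta_{k-1}=\theta_k+u_k$.
3. Output the projection $\hat\beta$ of $\theta_0$ onto the ball of radius $\rho$.

The index $k$ counts the steps that remain.

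**Theorem 1.** *There are constants $A,c_0,C$, depending only on $\kappa,\rho,b$, with the following property. Suppose $R=R_n\le c_0\log^{-5}(2d)$, and tune Algorithm 1 as follows.*

- *Step size and number of steps: $\eta=1/(2\kappa)$ and $K=\lceil\log_q(2d/R)\rceil$, where $q=(1-\frac1{4\kappa^2})^{-1/2}$.*
- *Noise: $\sigma_k=\tau_k/\sqrt d$, where $\tau_k=2A^5Rq^k$.*
- *Batch sizes: $m_k=\lfloor n/\ell_k\rfloor$, where $\ell_k=A\min\{q^{k/5},K\}$.*
- *Clipping levels: $h_k=\ell_k^2\tau_k$ and $M_k=\ell_k\max\{1,\tau_k\}$.*

*Then the algorithm is $\varepsilon$-private. Under (D) and (L),*

$$
\big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2}\le C\Big\{R+\log(2d/R)\,\big(\mathbb E\zeta(x)^2\big)^{1/2}\Big\}.
$$

Theorem 1 is proved in Section 6.1. The first steps deliberately add noise much larger than $\beta$. An arbitrary unit error vector can have inner product $\sqrt d$ with a record, and clipping would then discard the records that carry the information about it. A Gaussian vector of the same length has inner product of order one with any fixed record. The schedule keeps the initial error below the noise level of a single coordinate at all times, so few records are clipped.

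The norm bound in (D) can be enforced by replacing any record with $\|x\|^2>\kappa d$ by $(0,0)$. It therefore suffices that $\mathbb E[xx^\top\mathbf 1\{\|x\|^2\le\kappa d\}]$ be well conditioned. In particular, Theorem 1 also covers well-conditioned sub-Gaussian designs.

### 3.3 Generalized Linear Models

The large noise of the early steps would create bias if it passed through a nonlinear link. We therefore linearize first. For a function $\tilde t:\mathbb R^d\to[-B,B]$, form the classical working response

$$
\tilde y=\tilde t(x)+\frac{y-\mu(\tilde t(x))}{\mu'(\tilde t(x))}.\tag{3.2}
$$

By Taylor's theorem, $(x,\tilde y)$ satisfies (L) with

$$
\rho=B\sqrt\kappa,\qquad b=2/\min\mu',\qquad|\zeta(x)|\le C\big(\tilde t(x)-x^\top\beta\big)^2.\tag{3.3}
$$

We thus need a pilot $\tilde t$ whose error has a small fourth moment. Condition (D) gives no dimension-free bound on fourth moments of linear functions, so we use a nonlinear pilot.

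Let $f_\theta(x)=\mu(\Pi_B(x^\top\theta))$, and let $[\,\cdot\,]_\gamma$ round to a nearest point of $\gamma\mathbb Z$. Define

$$
f_{\theta,u}=f_\theta+[f_{\theta+u}-f_\theta]_\gamma .
$$

Given $\theta$ and $m$ records, set $\lambda=d/(16mR_m)$ and draw $u$ from the density proportional to

$$
\exp\Big\{-\frac{d\|u\|^2}{2\gamma^6}-\lambda\sum_{i=1}^m\big(\Pi_1(y_i)-f_{\theta,u}(x_i)\big)^2\Big\}.\tag{3.4}
$$

The pilot $\tilde t(x)$ is obtained by projecting $f_{\theta,u}(x)$ onto $\mu([-B,B])$ and applying $\mu^{-1}$. Rounding keeps large corrections to $f_\theta$ and removes the sampling noise elsewhere.

**Lemma 3.** *Let $0<\gamma\le1/2$ and $R_m\le\gamma^8$. The pilot is $\varepsilon$-private. Under (D) and (G), for every fixed $\theta$ and an independent covariate $x$,*

$$
\mathbb E\big(\tilde t(x)-x^\top\beta\big)^4\le C\gamma^2\|\theta-\beta\|^2+Ce^{-c/\gamma^4}.
$$

Lemma 3 is proved in Appendix A.2. We now alternate between the pilot and Algorithm 1.

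**Algorithm 2: Purely Private Generalized Linear Regression.**

1. Set $\beta_J=0$.
2. For $j=J,\dots,1$, take two fresh batches of size $n_j$. Compute the pilot on the first, with $\theta=\beta_j$. Run Algorithm 1 on the second, with responses (3.2) and the constants in (3.3), and call its output $\beta_{j-1}$.
3. Output $\hat\beta=\beta_0$.

**Theorem 2.** *There are constants $c_1,c_2,C$, depending only on $\kappa,B,\mu$, with the following property. Suppose $R=R_n\le c_2\log^{-9}(2d)$, and tune Algorithm 2 as follows.*

- *Rounds and batch sizes: $J=\lceil\log_2(1/R)\rceil$ and $n_j=\lfloor n/(4j^2)\rfloor$.*
- *Grid width: $\gamma=c_1/\log(2d/R)$.*

*Then the algorithm is $\varepsilon$-private. Under (D) and (G),*

$$
\mathbb E\|\hat\beta-\beta\|^2\le C\Big(\frac dn+\frac{d^2}{n^2\varepsilon^2}\Big).
$$

Theorem 2 is proved in Section 6.2. It needs no warm start. Its sample size condition is necessary up to the power of $\log d$, since by Theorem 3 below consistency requires $R_n\to0$.

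## 4 Privacy-constrained Minimax Lower Bounds

### 4.1 Correctly Specified Models

Let $\mathcal P$ be either of two classes, in each case with all designs satisfying (D). The first is the linear model with $N(0,1)$ noise and $\|\beta\|\le\rho$. The second is a fixed family (2.1).

**Theorem 3.** *For $0\le\delta\le\varepsilon\le1$, we have $\mathfrak R_{\varepsilon,\delta}(\mathcal P)\gtrsim\min\{1,R_n^2\}$.*

This is the rate given by the score attack in [6, 7]. Appendix B.1 contains a short proof for our parameter sets and this range of $\delta$. Combining Theorems 1–3, whenever $R_n\le c\log^{-9}(2d)$,

$$
\mathfrak R_{\varepsilon,\delta}(\mathcal P)\asymp\frac dn+\frac{d^2}{n^2\varepsilon^2}\qquad\text{uniformly over }0\le\delta\le\varepsilon .
$$

### 4.2 The Agnostic Setting

Let $\mathcal P_{\rm all}$ contain every law satisfying (D) and $|y|\le1$, with target $\beta(P)=\Sigma^{-1}\mathbb E[xy]$.

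**Theorem 4.** *If $d\ge5$ and $n\varepsilon\ge d$, then*

$$
\mathfrak R_{\varepsilon,0}(\mathcal P_{\rm all})\gtrsim\min\Big\{\frac{d^3}{n^2\varepsilon^2},\ \frac d{n\varepsilon}\Big\}.
$$

Theorem 4 is proved in Appendix B.2. When $d^2/n\le\varepsilon\le\sqrt{d/n}$, this bound exceeds (1.2) by a factor of order $d$. Hence no analysis that follows the least squares solution without using the model can prove (1.2) under pure privacy.

## 5 Discussion

Clipping the score attack gives a purely private estimator whose risk matches the lower bound that the attack proves. In the models studied here, allowing $0<\delta\le\varepsilon$ improves the minimax risk by at most a constant factor.

The results are statistical. We do not know how to sample from (3.1) or (3.4) in polynomial time on all inputs, and we make no claim of efficiency. We have not optimized the logarithmic powers in the sample size conditions.

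Two extensions remain open. One is to replace the bounded linear predictor in (G) by a lower bound on the Fisher information at $\beta$. The other is the sparse setting of [6]. Our proof compares the iterates with a linear recursion, and hard thresholding has no evident counterpart of that recursion.

## 6 Proofs

### 6.1 Proof of Theorem 1

Until the last step, $c$ and $C$ do not depend on $A$. We choose $A$ large and then $c_0$ small.

**Step 1. Tuning and privacy.** Since $\log(2d/R)\le K\le C\log(2d/R)$, a small enough $c_0$ ensures

$$
2A^5K^5R\le1.\tag{6.1}
$$

We also have

$$
\sum_{k=1}^K\frac1{\ell_k}\le\frac1A\Big(1+\sum_{k\ge1}q^{-k/5}\Big)\le\frac CA\le1,\tag{6.2}
$$

so the batches fit in the sample. From $n\ge d/R^2$ and (6.1),

$$
m_k\ge\frac n{2\ell_k}\ge\frac dR,\qquad\frac1{m_k}\le\sigma_k^2.\tag{6.3}
$$

Let $\varepsilon_k=4\eta M_kh_k/(m_k\sigma_k^2)$ and $\bar\varepsilon=d/(nR)$. Then

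$$
\varepsilon_k\le2\ell_k^4\,\frac dn\max\Big\{1,\frac1{\tau_k}\Big\}=\frac{\bar\varepsilon}{\ell_k}\max\Big\{2\ell_k^5R,\ \frac{\ell_k^5}{A^5q^k}\Big\}\le\frac{\bar\varepsilon}{\ell_k}.\tag{6.4}
$$

By (2.2) and (6.2), $\sum_k\varepsilon_k\le\min\{\varepsilon,R\}$. Privacy follows from Lemma 1 and Fact 2.

**Step 2. Conditioning on the design.** Let $\hat\Sigma_k$ be the average of $x_ix_i^\top$ over batch $k$. Let $\mathcal G$ be the event that $(2\kappa)^{-1}I\preceq\hat\Sigma_k\preceq2\kappa I$ for all $k$.

By the matrix Chernoff inequality [22], a batch of size $m$ satisfying (D) violates these bounds with probability at most $2d\exp\{-m/(8\kappa^2d)\}$. Thus (6.1) and (6.3) give, for large $A$,

$$
\mathbb P(\mathcal G^c)\le2Kd\,e^{-c/R}\le2Kd\,e^{-3K}\le R^2 .
$$

The event $\mathcal G^c$ contributes at most $4\rho^2R^2$ to the risk.

From now on we condition on all the covariates and assume $\mathcal G$. Then $\|I-\eta\hat\Sigma_k\|\le q^{-2}$. Within any batch, for all real $z_i$,

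$$
\Big\|\frac1m\sum_iz_ix_i\Big\|^2\le\frac{2\kappa}m\sum_iz_i^2.\tag{6.5}
$$

**Step 3. A linear reference sequence.** Realize each step by Lemma 2, conditionally on the past and on the current responses. Its Gaussian vector $g_k$ is then independent of both.

In step $k$, let $\bar r_i$ be the mean of $r_i$ given the past, and put $\nu_i=r_i-\bar r_i$. Given the past, the $\nu_i$ are independent and $r_i$ is a 1-Lipschitz function of $\xi_i$. Symmetrizing with an independent copy $\xi_i'$ gives

$$
\mathbb E[e^{t\nu_i}\mid\text{past}]\le\mathbb E\cosh\big(t(\xi_i-\xi_i')\big)\le e^{b^2t^2}.\tag{6.6}
$$

Define $N_K=-\beta$ and

$$
N_{k-1}=(I-\eta\hat\Sigma_k)N_k+\frac\eta{m_k}\sum_i\nu_ix_i+\sigma_kg_k .
$$

Unrolling this recursion writes $N_k$ as a deterministic vector plus a sum of martingale differences. The deterministic vector has norm at most $\rho q^{-2(K-k)}\le\rho\sigma_k$, because $\sigma_K\ge1$. By (6.3) and (6.6), the martingale sum is sub-Gaussian in every unit direction, with variance proxy at most

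$$
C\sum_{j>k}q^{-4(j-1-k)}\sigma_j^2\le C\sigma_k^2 .
$$

Consequently, for $0\le k\le K$, every covariate $x_i$ in the sample, and $t\ge0$,

$$
\mathbb P\big(|x_i^\top N_k|>t\tau_k\big)\le Ce^{-ct^2},\qquad\mathbb E\|N_0\|^2\le C\tau_0^2.\tag{6.7}
$$

**Step 4. The remainder.** Put $D_k=\theta_k-\beta-N_k$ and $\Delta_k=(\mathbb E\|D_k\|^2)^{1/2}$. These numbers are finite, and $\Delta_K=0$. Fix $k$ and drop it from $m,\ell,\tau,h,M$. Write $a_i=x_i^\top N_k$ and $\zeta_i=\zeta(x_i)$.

Let $G_i(t)=\mathbb E\,\Pi_M(\xi_i+t)$. We have $G_i(0)=0$, either by symmetry or because $M\ge A\ge b$. Hence $G_i(t)=\int_0^t\mathbb P(|\xi_i+s|<M)\,ds$. Taking difference quotients,

$$
\bar r_i=G_i(\zeta_i-a_i-x_i^\top D_k)=-\omega_i'a_i+\omega_i(\zeta_i-x_i^\top D_k),
$$

where $\omega_i,\omega_i'\in[0,1]$ and $1-\omega_i'\le\mathbf 1\{|a_i|>M/2\}+\mathbb P(|\xi_i|\ge M/2)$. Since $M\ge\ell\tau$ and $M\ge\ell$, (6.7) gives $\mathbb E(1-\omega_i')\le Ce^{-c\ell^2}$.

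Subtracting the reference recursion from the identity in Lemma 2 yields

$$
D_{k-1}=\Big\{I-\frac\eta m\sum_i(1-p_i)\omega_ix_ix_i^\top\Big\}D_k+\eta(T_1+T_2-T_3),\tag{6.8}
$$

where

$$
T_1=\frac1m\sum_i(1-p_i)\omega_i\zeta_ix_i,\quad T_2=\frac1m\sum_i\{1-(1-p_i)\omega_i'\}a_ix_i,\quad T_3=\frac1m\sum_ip_i\nu_ix_i .
$$

The matrix in braces in (6.8) lies between $0$ and $I$ for every value of the weights.

We bound the three terms through the expected clipped fraction

$$
\alpha=\frac1m\sum_i\mathbb Ep_i=\frac1m\sum_i\mathbb P(|x_i^\top u_k|>h).
$$

We have $u_k=(N_{k-1}-N_k)+(D_{k-1}-D_k)$ and $h=\ell^2\tau$. Apply (6.7) to the first difference and Markov's inequality to the second:

$$
\alpha\le Ce^{-c\ell^2}+\frac{8\kappa(\Delta_{k-1}+\Delta_k)^2}{\ell^4\tau^2}.\tag{6.9}
$$

By (6.5), $\|T_1\|\le C\hat\zeta_k$, where $\hat\zeta_k^2=m^{-1}\sum_i\zeta_i^2$.

For $T_2$, use (6.5) and $\{1-(1-p_i)\omega_i'\}^2\le p_i+1-\omega_i'$. Split according to whether $|a_i|\le\ell\tau$ and apply (6.7). This gives

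$$
\mathbb E\|T_2\|^2\le C\ell^2\tau^2\alpha+C\tau^2e^{-c\ell^2}.\tag{6.10}
$$

In $T_3$ the weights depend on the noise that they multiply. Privacy itself limits this dependence, by the following lemma, which is proved in Appendix A.3.

**Lemma 4.** *Fix $x_1,\dots,x_m$ with $\|x_i\|^2\le\kappa d$ and $m^{-1}\sum_ix_ix_i^\top\preceq2\kappa I$. Let $r_1,\dots,r_m$ be independent, and suppose $\nu_i=r_i-\mathbb Er_i$ satisfies $\mathbb Ee^{t\nu_i}\le e^{b^2t^2}$ for all $t$. If $S\subseteq\{1,\dots,m\}$ is an $\varepsilon'$-private function of $(r_i)$ with $\varepsilon'\le1$, then*

$$
\mathbb E\Big\|\frac1m\sum_{i\in S}\nu_ix_i\Big\|^2\le C\Big(\frac dm\cdot\frac{\mathbb E|S|}m+\varepsilon'^2\Big).
$$

Take $S=\{i:|x_i^\top u_k|>h\}$. By the definition of $p_i$, the vector $T_3$ is an average of conditional expectations of $m^{-1}\sum_{i\in S}\nu_ix_i$. Apply Jensen's inequality, and then Lemmas 1 and 4 given the past. Since $d/m\le\tau^2$ by (6.3),

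$$
\mathbb E\|T_3\|^2\le C(\tau^2\alpha+\varepsilon_k^2).\tag{6.11}
$$

**Step 5. Summing over the steps.** Minkowski's inequality and (6.8)–(6.11) give

$$
\Delta_{k-1}\le\Delta_k+\frac C{\ell_k}(\Delta_{k-1}+\Delta_k)+C\big(\hat\zeta_k+\tau_ke^{-c\ell_k^2}+\varepsilon_k\big).
$$

For $k\le K$ we have $\ell_k^2\ge cA^2k$, so $\tau_ke^{-c\ell_k^2}\le2^{-k}\tau_0$ when $A$ is large. Let $\Delta^*=\max_k\Delta_k$. Summing, and using (6.2) and $\sum_k\varepsilon_k\le R\le\tau_0$, we get

$$
\Delta^*\le\frac CA\Delta^*+C\Big(\tau_0+\sum_k\hat\zeta_k\Big).
$$

Fix $A$ so that the first term on the right is at most $\Delta^*/2$. With (6.7), the conditional root mean squared error of $\theta_0$ is at most $C(R+\sum_k\hat\zeta_k)$, where $C$ now depends on $A$.

Projection does not increase the error. Finally, average over the covariates, using $\mathbb E(\sum_k\hat\zeta_k)^2\le K^2\,\mathbb E\zeta(x)^2$, and add the contribution of $\mathcal G^c$. ∎

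### 6.2 Proof of Theorem 2

Write $\Lambda=\log(2d/R)$. We choose $c_1$ small and then $c_2$ small. The batches fit because $2\sum_jn_j\le n\pi^2/12$. Since $n\ge R^{-2}\ge4J^2$, we have $n_j\ge n/(8j^2)$ and therefore $R\le R_{n_j}\le8j^2R$. Moreover,

$$
J^2R\Lambda^8\le CR^{8/9}\{\log^8(2d)+\log^8(1/R)\},
$$

and the right side is uniformly small when $c_2$ is small. We may thus assume

$$
R_{n_j}\le\gamma^8\le c_0\log^{-5}(2d)\quad\text{for every }j.
$$

Lemma 3 and Theorem 1 then apply in each round, and Fact 2 gives privacy.

Let $E_j=(\mathbb E\|\beta_j-\beta\|^2)^{1/2}$. Given the past and the pilot, the second batch of round $j$ satisfies (L) with (3.3). Theorem 1, followed by Lemma 3, gives

$$
E_{j-1}\le C\big(j^2R+\Lambda\gamma E_j+\Lambda e^{-c/\gamma^4}\big).
$$

Choose $c_1$ so that $C\Lambda\gamma=Cc_1\le1/2$ and $\Lambda e^{-c/\gamma^4}\le e^{-\Lambda}\le R$. Then $E_{j-1}\le E_j/2+Cj^2R$, and so

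$$
E_0\le2^{-J}B\sqrt\kappa+CR\sum_{j\ge1}j^22^{-(j-1)}\le CR.\qquad∎
$$

## Appendix A. Omitted Proofs for the Upper Bounds

We use the variational inequality

$$
\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\Phi}.\tag{A.1}
$$

### A.1 Proof of Lemma 2

We follow Föllmer's construction [14, 18]. Let $F(u)=\frac\eta m\sum_ir_i\Pi_h(x_i^\top u)$. Let $f(w)$ be proportional to $\exp\{F(\sigma w)/\sigma^2\}$, normalized to have mean one under $N(0,I)$. The function $f$ is Lipschitz, bounded, and bounded away from zero.

Let $(W_s)_{s\le1}$ be a standard Brownian motion under $\mathbb P_0$, with natural filtration $(\mathcal F_s)$. Define $d\mathbb P=f(W_1)\,d\mathbb P_0$. Under $\mathbb P$, the vector $u=\sigma W_1$ has law (3.1).

With $(H_s)$ the heat semigroup, the density process is $L_s=H_{1-s}f(W_s)$. Itô's formula gives $dL_s=L_s\langle v_s,dW_s\rangle$, where

$$
v_s=\frac{H_{1-s}\nabla f(W_s)}{H_{1-s}f(W_s)}=\mathbb E[\nabla\log f(W_1)\mid\mathcal F_s]=\frac1\sigma\mathbb E[\nabla F(u)\mid\mathcal F_s].
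$$

The conditional expectations are under $\mathbb P$, and the middle equality is Bayes' formula.

The drift is bounded, so by Girsanov's theorem $g=W_1-\int_0^1v_s\,ds$ has law $N(0,I)$ under $\mathbb P$. Multiply by $\sigma$ and substitute $\nabla F(u)=\frac\eta m\sum_ir_ix_i\mathbf 1\{|x_i^\top u|\le h\}$, which holds almost everywhere. ∎

### A.2 Proof of Lemma 3

Since $|f_{\theta,u}|\le3/2$, each squared loss in (3.4) lies in $[0,7]$. By (2.2), $\lambda\le\min\{\varepsilon,\gamma^8\}/16$. Fact 1 gives privacy.

**Step 1. Reduction to an excess risk.** Put $v=\beta-\theta$, $f=f_\beta$ and $f^\circ=f_{\theta,v}$. For each $x$, the value $f^\circ(x)$ is a point of the grid $f_\theta(x)+\gamma\mathbb Z$ nearest to $f(x)$. Hence

$$
|f^\circ-f|\le\min\{\gamma,|f_\theta-f|\},\qquad e_u:=(f_{\theta,u}-f)^2-(f^\circ-f)^2\in[0,7].
$$

Let $\mathcal E(u)=\mathbb E_xe_u(x)$. We have $\mathbb E_x(f_\theta-f)^2\le C\|v\|^2$ and

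$$
(\tilde t-x^\top\beta)^4\le C(f_{\theta,u}-f)^4\le C\{\gamma^2(f_\theta-f)^2+e_u\}.
$$

It remains to show that $\mathbb E\,\mathcal E(u)\le C\gamma^2\|v\|^2+Ce^{-c/\gamma^4}$.

**Step 2. An oracle inequality.** This step is the usual analysis of a Gibbs posterior [24]. For fixed $u$, let $L_u=(y-f_{\theta,u}(x))^2-(y-f^\circ(x))^2$. Then $|L_u|\le7$, $\mathbb EL_u=\mathcal E(u)$, and

$$
\mathbb EL_u^2\le25\,\mathbb E_x(f_{\theta,u}-f^\circ)^2\le50\,\mathcal E(u)+C\|v\|^2 .
$$

Write $\hat L_u$ for the sum of $L_u$ over the batch. Since $\lambda\le1/100$ and $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$
\mathbb E\exp\{m\lambda\mathcal E(u)/2-\lambda\hat L_u\}\le\exp\{Cm\lambda^2\|v\|^2\}.
$$

Let $\pi=N(0,\gamma^6I/d)$, and let $\hat Q$ be the law (3.4). Apply (A.1) to $\hat Q$ and $\pi$, and then Jensen's inequality over the batch:

$$
\frac{m\lambda}2\,\mathbb E\,\mathcal E(u)\le\mathbb E\big[\lambda\mathbb E_{\hat Q}\hat L_u+\mathrm{KL}(\hat Q\|\pi)\big]+Cm\lambda^2\|v\|^2 .
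$$

The measure $\hat Q$ minimizes the bracket over all probability measures. We may therefore replace it there by $Q=N(v,\gamma^6I/d)$, for which $\mathrm{KL}(Q\|\pi)=d\|v\|^2/(2\gamma^6)$. As $d/(m\lambda)=16R_m\le16\gamma^8$, we obtain

$$
\mathbb E\,\mathcal E(u)\le2\,\mathbb E_Q\mathcal E(u)+C\gamma^2\|v\|^2.\tag{A.2}
$$

**Step 3. The effect of rounding.** Fix $x$, let $u\sim Q$, and put $z=f_{\theta+u}(x)-f(x)$. Then $|z|\le C|x^\top(u-v)|$, and $x^\top(u-v)$ is centered Gaussian with variance at most $\kappa\gamma^6$.

Since $f_{\theta,u}(x)$ is a grid point nearest to $f(x)+z$, we have $(f_{\theta,u}-f-z)^2\le(f^\circ-f-z)^2$. Thus

$$
e_u(x)\le2z(f_{\theta,u}-f^\circ)\le2|z|(|z|+\gamma),
$$

which has mean at most $C\gamma^4$. If both $|f-f_\theta|<\gamma/4$ and $|z|<\gamma/4$, then $f_{\theta,u}=f^\circ=f_\theta$ at $x$, so $e_u(x)=0$. It follows that

$$
\mathbb E_Qe_u(x)\le C\gamma^4\,\mathbf 1\{|f(x)-f_\theta(x)|\ge\gamma/4\}+Ce^{-c/\gamma^4}.
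$$

By Markov's inequality, the indicator has mean at most $C\|v\|^2/\gamma^2$. Substituting into (A.2) completes the proof. ∎

### A.3 Proof of Lemma 4

We bound the effect of selection by mutual information, as in [23]. For a fixed set $S$, put $Z_S=m^{-1}\sum_{i\in S}\nu_ix_i$ and $V_S=m^{-1}\sum_{i\in S}x_ix_i^\top$. Let $s=m/(16\kappa b^2)$, and let $g\sim N(0,I)$ be independent of the $r_i$. Then

$$
\mathbb Ee^{s\|Z_S\|^2}=\mathbb Ee^{\sqrt{2s}\langle g,Z_S\rangle}\le\mathbb Ee^{g^\top V_Sg/(8\kappa)}=\det\Big(I-\frac{V_S}{4\kappa}\Big)^{-1/2}\le e^{d|S|/(4m)}.
$$

The last step uses $V_S\preceq2\kappa I$ and $\operatorname{tr}V_S\le\kappa d|S|/m$.

Now let $S$ be random. Apply (A.1) to the joint law of $(r,S)$ and the product of its marginals, with $\Phi=s\|Z_S\|^2-d|S|/(4m)$. This gives

$$
s\,\mathbb E\|Z_S\|^2\le\frac{d\,\mathbb E|S|}{4m}+I(r;S).
$$

Two laws whose likelihood ratio lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$ have divergence at most $\varepsilon'(e^{\varepsilon'}-1)\le2\varepsilon'^2$ [12]. By independence of the $r_i$, the chain rule and convexity of divergence,

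$$
I(r;S)\le\sum_iI(r_i;S\mid r_{-i})\le2m\varepsilon'^2 .
$$

Dividing by $s$ proves the lemma. ∎

## Appendix B. Omitted Proofs for the Lower Bounds

### B.1 Proof of Theorem 3

We use the coupling form of Assouad's method [1]. Take the coordinate design and $\beta_v=av/\sqrt d$ for $v\in\{\pm1\}^d$, where $a=c'\min\{1,R_n\}$. Then $\|\beta_v\|=|x^\top\beta_v|=a$, so these laws lie in $\mathcal P$ when $c'$ is small.

Let $v$ and $v'$ differ in one coordinate. The conditional laws of $y$ differ only on a set of covariates of probability $1/d$. On that set their divergence is at most $Ca^2$ and their total variation distance is at most $Ca$. There are two cases.

- If $R_n=\sqrt{d/n}$, Pinsker's inequality bounds the total variation distance between the two samples by $Ca\sqrt{n/d}\le Cc'$.
- If $R_n=d/(n\varepsilon)$, couple the samples so that they differ in at most $Cna/d$ records on average. Replacing one record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The output laws are therefore within $Cna\varepsilon/d\le Cc'$.

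For small $c'$, the output laws are within $1/2$ in both cases. Under the uniform prior on $v$, the sign of each coordinate is then estimated wrongly with probability at least $1/4$. Each such error costs at least $a^2/d$, so the risk is at least $a^2/4$. ∎

### B.2 Proof of Theorem 4

This is a packing argument [16]. Let $\mathcal V$ be a maximal $1/2$-separated subset of the unit sphere. A cap of Euclidean radius $1/2$ has normalized measure at most $e^{-d(7/8)^2/2}\le e^{-d/3}$, so $|\mathcal V|\ge e^{d/3}$.

Put $p=d/(24n\varepsilon)$ and $L^2=\min\{d,1/p\}$. Let $P_0$ have the coordinate design and $y=0$. For $v\in\mathcal V$, let $P_v$ draw from $P_0$ with probability $1-p$, and otherwise return $(x,y)=(sLv,s)$ for a uniform sign $s$.

The second moment matrix of $P_v$ is $(1-p)I+pL^2vv^\top$, whose eigenvalues lie in $[1/2,2]$. Hence $P_v\in\mathcal P_{\rm all}$ and

$$
\beta(P_v)=av,\qquad a=\frac{pL}{1-p+pL^2}\ge\frac{pL}2 .
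$$

The open balls $B_v$ of radius $a/4$ around these points are disjoint.

Suppose an $\varepsilon$-private estimator has risk at most $a^2/64$ on $\mathcal P_{\rm all}$. Then it lies in $B_v$ with probability at least $3/4$ under $P_v$. Samples from $P_v$ and $P_0$ can be coupled to differ in at most $4np$ records with probability at least $3/4$. Iterating Definition 1 gives

$$
P_0(\hat\beta\in B_v)\ge\tfrac12e^{-4np\varepsilon}=\tfrac12e^{-d/6}.
$$

Summing over $v$ gives $e^{d/6}\le2$, which is false for $d\ge5$. The minimax risk is therefore at least $a^2/64\ge\min\{p^2d,\,p\}/256$. ∎
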